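\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bpp}{BP$^+$}
\newcommand{\bpm}{BP$^-$}

\title{On the Bramble--Pasciak-minus preconditioner and its symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
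\maketitle

\begin{abstract}
Greif, Liesen and Ramme (arXiv, 2026) proved that the Bramble--Pasciak-minus
preconditioner with symmetric positive definite diagonal blocks, applied to a
symmetric saddle point matrix with the usual definiteness properties, gives a
diagonalizable matrix with real eigenvalues. This holds even if the bilinear
form associated with the method is indefinite. Their proof excludes nonreal
eigenvalues and Jordan chains in separate arguments. We obtain the whole
theorem from one product of block matrices, which shows that the preconditioned
matrix is similar to a symmetric one. The product is the transpose of a known
identity for block upper triangular preconditioners. It also gives an explicit
inner product in which the preconditioned matrix is selfadjoint. In addition,
we give a short variational proof of the eigenvalue bounds of Greif, Liesen and
Ramme for the minus and plus variants, with the same assumptions and constants.
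\end{abstract}

\section{Introduction}

This paper is about block triangular preconditioning of the saddle point system
\begin{equation}\label{eq:sys}
  \cS\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},
  \qquad
  \cS=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},
\end{equation}
where $A\in\R^{n\times n}$ and $C\in\R^{m\times m}$ are symmetric and
$B\in\R^{m\times n}$. We write $M\succ0$ ($M\succeq0$) if $M$ is symmetric
positive definite (semi-definite), and $\norm{\cdot}$ for the $2$-norm. By the
\emph{standard assumptions} we mean that $A\succ0$, $C\succeq0$ and
$\operatorname{rank}(B)=m<n$. Applications and solution methods are surveyed
in~\cite{BenGolLie2005}.

Given symmetric nonsingular matrices $A_0\in\R^{n\times n}$ and
$S_0\in\R^{m\times m}$, and real numbers $\alpha$ and $\beta\neq0$, we adopt
the notation of Greif, Liesen and Ramme~\cite{GreLieRam2026} and set
\begin{equation}\label{eq:prec}
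  \cP_{\alpha,\beta}=\begin{bmatrix}A_0&0\\\alpha B&\beta S_0\end{bmatrix},
  \qquad
  \cS_{\alpha,\beta}=\cP_{\alpha,\beta}^{-1}\cS,
  \qquad
  \cH_{\alpha,\beta}=
  \begin{bmatrix}\frac1\beta(A_0-\alpha A)&0\\0&S_0\end{bmatrix}.
\end{equation}
The pair $(\alpha,\beta)=(1,-1)$ gives the method of Bramble and
Pasciak~\cite{BraPas1988}, the pair $(-1,1)$ gives the \bpp{} method of Stoll
and Wathen~\cite{StoWat2008}, and $(1,1)$ gives the Bramble--Pasciak-minus
(\bpm{}) method. In all cases $\cH_{\alpha,\beta}\cS_{\alpha,\beta}$ is
symmetric. Hence $\cS_{\alpha,\beta}$ is diagonalizable with real eigenvalues
whenever $\cH_{\alpha,\beta}\succ0$. For \bpm{} this argument needs
$A_0\succ A$.

The central structural result of~\cite{GreLieRam2026}, Theorem~2.4 there, says
that this condition is unnecessary: under the standard assumptions,
$\cS_{1,1}$ is diagonalizable with real eigenvalues for all $A_0,S_0\succ0$.
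The statement about the eigenvalues goes back to
Cao~\cite[Theorem~2.1]{Cao2007}. The proof in~\cite{GreLieRam2026}, which is the
only proof of the full statement known to us, has three stages. Nonreal
eigenvalues are excluded by comparing real and imaginary parts in an identity
for the eigenvectors. Jordan chains for eigenvalues $\lambda\neq1$ are excluded
using $\cH_{1,1}$-neutral vectors. A further elimination argument then deals
with $\lambda=1$. This proof does not produce an inner product in which
$\cS_{1,1}$ is selfadjoint, and \cite[Remark~2.5]{GreLieRam2026} names the lack
of one as the obstacle to an optimal three-term recurrence method.

Our aim is to replace the three stages by a single computation. We move the
preconditioner to the right of $\cS$, which is a similarity transformation, and
multiply by $\diag(A_0,S_0+C)$. The result is symmetric, and the theorem follows
from the spectral theorem. The missing inner product is obtained at the same
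time.

The closest earlier work is that of Krzy\.zanowski~\cite{Krz2011}; see
also~\cite{PesWat2013}. His family of preconditioners and bilinear forms pairs
$\cP_{1,1}$ with $\cH_{1,1}$, and it pairs the block \emph{upper} triangular
matrix $\cP_{1,1}^T$ with $\diag(A_0,S_0+C)$. The symmetry we use is the
transpose of his relation for the second pair, so we do not claim it as new.
Passing between lower and upper triangular preconditioners is also a familiar
step in eigenvalue analyses; see, e.g.,~\cite{Not2014}. Our contribution is to
observe that this symmetry proves the entire theorem for \bpm{} and supplies its
inner product. We verify it directly, and none of our proofs relies on a result
from the preconditioning literature.

Section~\ref{sec:sym} contains the proof and the inner product. In
Section~\ref{sec:bounds} we treat the other principal result
of~\cite{GreLieRam2026}, the eigenvalue bounds for \bpm{} and \bpp{}. Two
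examples are given in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} concludes the paper.

\section{Symmetrization of the \bpm{} preconditioned matrix}\label{sec:sym}

If $S_0\succ0$ and $C\succeq0$, then $S_0+C\succ0$. The following theorem
therefore contains \cite[Theorem~2.4]{GreLieRam2026}. It requires nothing of
$A$ beyond symmetry, and nothing of $B$.

\begin{theorem}\label{thm:main}
Let $\cS$ be the symmetric matrix in \eqref{eq:sys}, let $S_0=S_0^T$ be
nonsingular, and suppose that $A_0\succ0$ and $S_0+C\succ0$. Then $\cS_{1,1}$
is similar to a real symmetric matrix. In particular, it is diagonalizable and
its eigenvalues are real.
\end{theorem}

\begin{proof}
Put $\cP=\cP_{1,1}$ and $\cD=\diag(A_0,S_0+C)\succ0$. The matrix
\begin{equation}\label{eq:key}
\begin{aligned}
  \cK=\cS\,(\cP^{-1}\cD)
  &=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}
    \begin{bmatrix}I_n&0\\-S_0^{-1}B&I_m+S_0^{-1}C\end{bmatrix}\\
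  &=\begin{bmatrix}
      A-B^TS_0^{-1}B&B^T+B^TS_0^{-1}C\\
      B+CS_0^{-1}B&-C-CS_0^{-1}C
    \end{bmatrix}
\end{aligned}
\end{equation}
is symmetric. Now $\cS_{1,1}=\cP^{-1}\cS$ is similar to
$\cS\cP^{-1}=\cK\cD^{-1}$, which is similar to the symmetric matrix
$\cD^{-1/2}\cK\cD^{-1/2}$.
\end{proof}

Since the similarity transformation is explicit, so is the inner product asked
for in \cite[Remark~2.5]{GreLieRam2026}. We keep the notation $\cP$, $\cD$ and
$\cK$.

\begin{corollary}\label{cor:ip}
Under the assumptions of Theorem~\ref{thm:main}, the matrix $\cS_{1,1}$ is
selfadjoint in the inner product defined by $\cG=\cP^T\cD^{-1}\cP\succ0$.
\end{corollary}

\begin{proof}
By \eqref{eq:key} we have $\cS=\cK\cD^{-1}\cP$, so that
$\cG\cS_{1,1}=\cP^T\cD^{-1}\cS=(\cD^{-1}\cP)^T\cK\,(\cD^{-1}\cP)$ is symmetric.
\end{proof}

\begin{remark}\label{rem:cost}
If $\cS$ is also nonsingular, Corollary~\ref{cor:ip} allows the choice $H=\cG$
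in the $H$-PMINRES method stated in \cite[Appendix~A]{GreLieRam2026}. That
method takes inner products only of vectors $z=\cP^{-1}v$ and $z'=\cP^{-1}v'$
for which $v$ and $v'$ are available. With subscripts denoting the two block
components, we have $z_1'=A_0^{-1}v_1'$, and hence
\[
  z^T\cG z'=v^T\cD^{-1}v'=v_1^Tz_1'+v_2^T(S_0+C)^{-1}v_2'.
\]
Thus $A_0$ need not be scaled or formed, but systems with the $m\times m$ matrix
$S_0+C$ have to be solved.
\end{remark}

\section{Spectral bounds for the preconditioned matrices}\label{sec:bounds}

We now turn to \cite[Theorem~3.3]{GreLieRam2026}. Its original proof eliminates
one block of an eigenvector, chosen according to the sign of the eigenvalue, and
estimates expressions that depend rationally on that eigenvalue. We instead work
with the Rayleigh quotient of a symmetric matrix. The block diagonal
transformation that leads to this matrix is of the kind used for the original
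Bramble--Pasciak method in~\cite{Zul2002} and in
\cite[Theorem~3.2]{GreLieRam2026}.

We use the Courant--Fischer theorem \cite[Section~4.2]{HorJoh2013} in the
following form. Let a real symmetric matrix have the eigenvalues
$\lambda_1\le\dots\le\lambda_{n+m}$. If its Rayleigh quotient is at most $t$ on
a subspace of dimension $m$, then $\lambda_m\le t$. If it is at least $t$ on a
subspace of dimension $n$, then $\lambda_{m+1}\ge t$. We also need an elementary
estimate of the type given by Rusten and Winther~\cite{RusWin1992}. For
$\xi\in\R$ and $\eta>0$ let
\[
  \rho(\xi,\eta)=\frac{\xi}{2}+\sqrt{\frac{\xi^2}{4}+\eta}.
\]

\begin{lemma}\label{lem:block}
Let $N=\left[\begin{smallmatrix}X&Y^T\\Y&Z\end{smallmatrix}\right]$ be real
symmetric with $X\preceq\xi I$, $Z\preceq0$ and $\norm{Y}^2\le\eta$, where
$\eta>0$. Then $\lambda_{\max}(N)\le\rho(\xi,\eta)$.
\end{lemma}

\begin{proof}
The number $\rho=\rho(\xi,\eta)$ is positive and satisfies $\xi+\eta/\rho=\rho$.
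From $2v^TYu\le\norm{Yu}^2/\rho+\rho\norm{v}^2$ we get
$u^TXu+2v^TYu+v^TZv\le\rho\,(\norm{u}^2+\norm{v}^2)$ for all $u$ and $v$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.3]{GreLieRam2026}}]\label{thm:bounds}
Suppose that the standard assumptions hold and that $A_0,S_0\succ0$. Denote the
extreme eigenvalues of $A_0^{-1}A$ by $\lambda^A_{\min},\lambda^A_{\max}$, and
those of $S_0^{-1}(C+BA_0^{-1}B^T)$ by $\lambda^S_{\min},\lambda^S_{\max}$.
Denote the largest eigenvalues of $S_0^{-1}C$, $A_0^{-1}(A+B^TS_0^{-1}B)$ and
$S_0^{-1}BA_0^{-1}B^T$ by $\lambda^C_{\max}$, $\lambda^T_{\max}$ and
$\sigma_{\max}$, respectively.
\begin{enumerate}[(i)]
\item If $\cH_{1,1}\succ0$, i.e., $A_0\succ A$, then the eigenvalues of
$\cS_{1,1}$ lie in
\[
  \bigl[-\rho(\lambda^S_{\max},\sigma_{\max}),\,-\lambda^S_{\min}\bigr]
  \cup\bigl[\lambda^A_{\min},\,1\bigr].
\]
\item The eigenvalues of $\cS_{-1,1}$ lie in
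\[
  \left[-\max\{1,\lambda^C_{\max}\},\,
  -\frac{\lambda^S_{\min}}{(1+\lambda^A_{\max})(1+\sigma_{\max})}\right]
  \cup\bigl[\lambda^A_{\min},\,\rho(\lambda^T_{\max},\sigma_{\max})\bigr].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha=1$ in (i) and $\alpha=-1$ in (ii). Multiplying $\cS$ and
$\cP_{\alpha,1}$ on both sides by $\diag(A_0,S_0)^{-1/2}$ changes
$\cS_{\alpha,1}$ by a similarity and preserves the assumptions and all the
constants. So we may take $A_0=I_n$ and $S_0=I_m$. In both cases
$W=(I_n-\alpha A)^{1/2}$ is positive definite and commutes with $A$. Conjugation
by $\diag(W,I_m)$ transforms
\[
  \cS_{\alpha,1}=\begin{bmatrix}A&B^T\\BW^2&-C-\alpha BB^T\end{bmatrix}
  \quad\text{into}\quad
  \cM=\begin{bmatrix}A&WB^T\\BW&-C-\alpha BB^T\end{bmatrix}.
\]
Let $\lambda_1\le\dots\le\lambda_{n+m}$ be the eigenvalues of $\cM$. Since
$\alpha^2=1$, every $z=[x^T\;y^T]^T$ satisfies
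\begin{equation}\label{eq:form}
  z^T\cM z=\alpha\norm{x}^2-y^TCy-\alpha\norm{Wx-\alpha B^Ty}^2.
\end{equation}
In both cases the subspace $y=0$ gives $\lambda_{m+1}\ge\lambda^A_{\min}$. It
remains to bound $\lambda_1$, $\lambda_m$ and $\lambda_{n+m}$.

(i) By \eqref{eq:form} we have $\lambda_{n+m}\le1$. The subspace $x=0$ gives
$\lambda_m\le-\lambda^S_{\min}$. Since $\norm{W}\le1$, we have
$\norm{WB^T}^2\le\sigma_{\max}$. Lemma~\ref{lem:block}, applied to $-\cM$ with
the order of the blocks reversed, now gives
$-\lambda_1\le\rho(\lambda^S_{\max},\sigma_{\max})$.

(ii) By \eqref{eq:form} we have $\lambda_1\ge-\max\{1,\lambda^C_{\max}\}$. On
the $m$-dimensional subspace $x=-W^{-1}B^Ty$, the last term of \eqref{eq:form}
vanishes and
$\norm{B^Ty}^2/(1+\lambda^A_{\max})\le\norm{x}^2\le\sigma_{\max}\norm{y}^2$.
Nonzero vectors in this subspace therefore satisfy
\[
  -\frac{z^T\cM z}{z^Tz}
  =\frac{\norm{x}^2+y^TCy}{\norm{x}^2+\norm{y}^2}
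  \ge\frac{\lambda^S_{\min}}{(1+\lambda^A_{\max})(1+\sigma_{\max})},
\]
which gives the bound on $\lambda_m$. Finally, replacing $C$ by $0$ does not
decrease $\lambda_{n+m}$, and after this replacement $\cM$ is similar to
\[
  \cS\cP_{-1,1}^{-1}
  =\begin{bmatrix}A&B^T\\B&0\end{bmatrix}
   \begin{bmatrix}I_n&0\\B&I_m\end{bmatrix}
  =\begin{bmatrix}A+B^TB&B^T\\B&0\end{bmatrix}.
\]
Lemma~\ref{lem:block} gives
$\lambda_{n+m}\le\rho(\lambda^T_{\max},\sigma_{\max})$.
\end{proof}

The proof also shows that in each case the negative interval contains exactly
$m$ eigenvalues and the positive interval exactly $n$, counted with
multiplicity. The quotient in part (ii) occurs in~\cite{GreLieRam2026} as well,
where it is reached by comparing two resolvents. Here it arises as the Rayleigh
quotient on the subspace where the last square in \eqref{eq:form} is zero.

\section{Examples}\label{sec:examples}

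Both examples concern Theorem~\ref{thm:main} and can be checked by hand. The
first is the one-parameter problem of \cite[Section~3.1]{GreLieRam2026}.

\begin{example}
Under the standard assumptions let $C=0$, $S_0=BA^{-1}B^T$ and $A_0=\gamma A$
with $\gamma>0$. The matrix $Q=S_0^{-1/2}BA^{-1/2}$ has orthonormal rows, and
\eqref{eq:key} gives
\[
  \cD^{-1/2}\cK\cD^{-1/2}
  =\begin{bmatrix}
     \gamma^{-1}(I_n-Q^TQ)&\gamma^{-1/2}Q^T\\ \gamma^{-1/2}Q&0
   \end{bmatrix}.
\]
Nonzero vectors $[x^T\;0]^T$ with $Qx=0$ are eigenvectors for $1/\gamma$, and
nonzero vectors $[(Q^Ty)^T\;\pm y^T]^T$ are eigenvectors for
$\pm1/\sqrt\gamma$. This is the spectrum found in~\cite{GreLieRam2026}. The
symmetrization is valid for every $\gamma>0$, whereas $\cH_{1,1}$ is singular
for $\gamma=1$ and indefinite for $\gamma<1$.
\end{example}

The second example shows that $S_0+C\succ0$ cannot be weakened to
$S_0+C\succeq0$.

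\begin{example}
Let $A=2I_2$, $A_0=I_2$, $B=[1\;\;0]$, $S_0=1$ and $C=\varepsilon-1$, so that
$S_0+C=\varepsilon$ and $\cH_{1,1}=\diag(-1,-1,1)$. Then $\cS_{1,1}$ is similar
to
\[
  \cS\cP^{-1}=
  \begin{bmatrix}1&0&1\\0&2&0\\\varepsilon&0&1-\varepsilon\end{bmatrix},
  \quad\text{with the eigenvalues}\quad
  2\quad\text{and}\quad
  1-\frac{\varepsilon}{2}\pm\frac12\sqrt{\varepsilon^2+4\varepsilon}.
\]
Theorem~\ref{thm:main} applies for all $\varepsilon>0$, and the standard
assumptions hold for $\varepsilon\ge1$. For $\varepsilon=0$ the eigenvalue $1$
has a Jordan block of size two, and for $-4<\varepsilon<0$ two eigenvalues are
nonreal.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

When $A_0\succ0$ and $S_0+C\succ0$, the right-preconditioned \bpm{} matrix is
the product of a symmetric matrix and a positive definite matrix. This one fact
accounts for the real spectrum, for diagonalizability, and for the inner product
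of Corollary~\ref{cor:ip}. The condition $A_0\succ A$ is needed for $\cH_{1,1}$
to be definite, and it enters the bounds in Theorem~\ref{thm:bounds}~(i), but
$H$-PMINRES can be run without it. We have not performed numerical experiments.
Whether the solves with $S_0+C$ in Remark~\ref{rem:cost} are preferable to
scaling $A_0$ will depend on the application.

\end{document}
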